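# NTK-Track: Optimal Decentralized Federated Learning in Heterogeneous Settings via Tracking of the NTK Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning (DFL), clients with different data train one model by communicating with their neighbors. The NTK-DFL method of Thompson et al. (2025) has them exchange Jacobians and evolve weights under the neural tangent kernel (NTK). Its guarantee after $K$ rounds is $O(K^{-1/2})$ plus an NTK error term. We introduce NTK-Track, which relays sampled Jacobians and tracks the NTK error across the network. For arbitrarily heterogeneous data, it reaches squared gradient norm $O(\tau\rho\Delta/K)+O(K^{-2})$ with high probability. Here $\Delta$ is the initial loss gap, $\tau$ is the mixing time of gossip, and $\rho$ measures only the nonlinearity of the model. The smoothness constant, which governs earlier rates and can be far larger than $\rho$, is absent from the leading term, even inside a logarithm. For the cross-entropy loss, one sample's Jacobian per message suffices. We prove a matching lower bound on both fixed and time-varying graphs.

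## 1. Introduction

Federated learning trains a shared model while the data stay with the clients (McMahan et al., 2017). DFL also dispenses with the server. In both settings, long local training on heterogeneous data pulls the clients toward different solutions.

Thompson et al. (2025) address this with NTK-DFL. Each client collects its neighbors' Jacobians and takes $T$ steps of size $\eta$ on the linearized model. For $L_0$-smooth losses and $\eta T\le 1/(8L_0)$, their Theorem 4.5 bounds the smallest squared gradient norm of the average weight. The bound has a main term of order $\Delta/(\eta TK)$, and further terms in the heterogeneity $\sigma_g$, the gradient bound $B$ and the NTK error $\delta_{\rm NTK}$. The step restriction keeps the main term above $L_0\Delta/K$ for every $T$. This leaves a basic question: how fast can DFL converge when Jacobians are exchanged?

The answer depends on a split $L_0\le L+\rho$, where $L$ is the smoothness of the linearized loss and $\rho$ comes from the variation of the Jacobian. For a two-layer network of width $W$, $L$ is constant while $\rho=W^{-1/2}$ (Section 4). We make three contributions.

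1. For NTK-Track, we prove a bound consisting of the main term alone. The product $\eta T$ may be of order $1/\rho$, which gives the rate $O(\tau\rho\Delta/K)+O(K^{-2})$.
2. For losses such as cross-entropy, we obtain the same leading term with one sample per message.
3. We show that the leading term is optimal among methods that exchange Jacobians, even with unlimited messages and local work. We also show that unmodified NTK-DFL cannot beat $K^{-2/3}$.

## 2. Related Work

**Decentralized Federated Learning (DFL).** Local gradient steps with gossip converge at rate $K^{-2/3}$ under bounded heterogeneity (Koloskova et al., 2020). For general smooth losses the optimal rate is $\tau L_0\Delta/K$. This is known for fixed graphs (Sun & Hong, 2019; Lu & De Sa, 2021; Ou & Lu, 2026) and, up to logarithms, for time-varying graphs (Huang & Yuan, 2022).

Our objectives are also $\rho$-weakly convex. For $\rho\le L$, the method of Carmon et al. (2018), run with accurate consensus, has leading term $\tilde O(\tau\sqrt{L\rho}\,\Delta/K)$. This is the best earlier gradient-based guarantee we know for our setting. Methods based on Hessian similarity (Sun et al., 2022) gain only when the clients' Hessians are close, whereas ours may differ by order $L$.

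**Neural Tangent Kernel (NTK).** Wide networks are close to their linearizations (Jacot et al., 2018; Liu et al., 2020). Yue et al. (2022) and Yu et al. (2022) use this for federated training with a server. SPARK (Xia, 2025) adds momentum and projections to NTK-DFL. Its guarantee remains $O(K^{-1/2})$ plus a floor.

**Composite Optimization.** With all data in one place, the prox-linear method has rate of order $\rho\Delta/K$ (Drusvyatskiy & Paquette, 2019). Emulating it by broadcasting all Jacobians requires messages as large as the whole data set. It also loses a factor logarithmic in the network size. We remove both costs.

Several ingredients come from earlier work. The sampled surrogate with a gradient correction follows Shamir et al. (2014) and Hendrikx et al. (2020). Tracking follows Di Lorenzo & Scutari (2016), Chebyshev gossip follows Scaman et al. (2017), and output selection follows Ghadimi & Lan (2013). The new step is to track only the NTK error, so that one accurate synchronization serves many weight evolutions.

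## 3. Proposed Method: NTK-Based DFL with Error Tracking

### 3.1 Problem Statement

There are $M$ clients. A sample $z$ has model output $f_z(w)\in\mathbb R^{d_2}$ at the weight $w\in\mathbb R^d$, Jacobian $J_z(w)$, and a loss $\ell_z$ determined by its label. The objective is
$$\mathcal L=\frac1M\sum_{i=1}^M\mathcal L_i,\qquad \mathcal L_i(w)=\frac1{N_i}\sum_{z\in\mathcal D_i}\ell_z(f_z(w)).$$
Clients are weighted equally, as in the proof of Thompson et al. Other weights can be absorbed into $\ell_z$. All clients start at $w^{(0)}$, and $\Delta>0$ is a known upper bound on $\mathcal L(w^{(0)})-\inf\mathcal L$.

**Notation.** For an *anchor* $c\in\mathbb R^d$, let $f_z^c(w)=f_z(c)+J_z(c)(w-c)$. Define $\mathcal L_i^c$ and $\mathcal L^c$ by using $f^c_z$ in place of $f_z$. The *NTK error* of client $i$ is
$$e_i(w)=\nabla\mathcal L_i(w)-\nabla\mathcal L_i^c(w),\qquad e_i(c)=0.$$
For client vectors $v=(v_i)$, write $\bar v$ for their mean, $\operatorname{rms}(v_i)=(\frac1M\sum_i\|v_i\|^2)^{1/2}$, and $\operatorname{dev}(v)=\operatorname{rms}(v_i-\bar v)$. A *round* is one exchange between neighbors. One iteration of NTK-DFL uses three such exchanges.

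### 3.2 Proposed NTK-Track

The method runs $S$ epochs of $m$ stages each. The stages are numbered $k=1,\dots,n$, where $n=mS$. The operation $\operatorname{Mix}$ is $\tau$ rounds of gossip (Definition 4.1). To *broadcast* a message is to forward it along all edges for $m\tau$ rounds.

Initially $c=w^{(0)}$ and $g=\operatorname{Mix}^{m_0}((\nabla\mathcal L_i(c))_i)$. Each epoch has the following parts.

**Anchor Synchronization.** This part is skipped in the first epoch. The clients apply $\operatorname{Mix}^m$ to their weights, and client 1 broadcasts its result $c^+$. They set
$$g\leftarrow\operatorname{Mix}^m\big((g_i+\nabla\mathcal L_i(c^+)-\nabla\mathcal L_i(c))_i\big)\tag{1}$$
and then $c\leftarrow c^+$. In every epoch, $\mathcal B$ denotes the closed ball of radius $R$ around the anchor $c$.

**Jacobian Relay.** Using a shared seed, the clients draw $b$ independent samples. Each draw picks a uniform client and then a uniform sample of that client. The owners broadcast $J_z(c)$, $f_z(c)$ and the label. Every client can now evaluate
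$$\hat{\mathcal L}(w)=\frac1b\sum_{j=1}^b\ell_{z_j}(f^c_{z_j}(w)).$$

**Per-stage Averaging and Error Tracking.** In the first stage of an epoch, $v_i^{(k)}=c$ and $u_i^{(k)}=0$. In the other stages,
$$v_i^{(k)}=\operatorname{proj}_{\mathcal B}\big(\operatorname{Mix}(w^{(k-1)})_i\big),\qquad u^{(k)}=\operatorname{Mix}\big((u_i^{(k-1)}+e_i(v_i^{(k)})-e_i(v_i^{(k-1)}))_i\big).\tag{2}$$

**Weight Evolution.** In stage $k$, client $i$ forms
$$\Psi_{i,k}(w)=\hat{\mathcal L}(w)+\langle g_i-\nabla\hat{\mathcal L}(c)+u_i^{(k)},\,w\rangle.$$
Starting at $v_i^{(k)}$, it applies $w\mapsto\operatorname{proj}_{\mathcal B}(w-\eta\nabla\Psi_{i,k}(w))$ a total of $T$ times. The result is $w_i^{(k)}$.

**Final Model Selection.** In each epoch, one pair $(i,k)$ of that epoch is drawn uniformly and independently, and the *candidate* $w_i^{(k)}$ is broadcast. The clients apply (1) to a copy of $g$, with the candidate in place of $c^+$. Client 1 uses its result as an estimate of the candidate's gradient.

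After the last epoch, client 1 broadcasts the candidate with the smallest estimated gradient norm, and all clients adopt it. This is the final average weight $\bar w^{\rm out}$.

An epoch takes at most $8m\tau$ rounds, and the skipped synchronization pays for the last broadcast. The total is at most $\tau(8n+m_0)$ rounds. Each message holds one vector or at most $b$ linearized samples.

## 4. Theoretical Analysis

**Definition 4.1** (Mixing matrices). Each round has a symmetric, doubly stochastic matrix $\mathbf M$ supported on that round's graph. It satisfies $\|\mathbf M-\mathbf 1\mathbf 1^\top/M\|\le\lambda$ for a fixed $\lambda\in(0,1)$. The matrices do not depend on the algorithm's random draws.

- On *time-varying* graphs, $\tau=\lceil(1-\lambda)^{-1}\rceil$, and Mix applies $\tau$ consecutive matrices.
- On a *fixed* graph with a fixed matrix, $\tau=\lceil(1-\lambda)^{-1/2}\rceil$, and Mix applies $C_\tau(\mathbf M/\lambda)/C_\tau(1/\lambda)$. Here $C_\tau$ is the Chebyshev polynomial of degree $\tau$.

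**Assumption 4.2** (Model and loss). For all samples, clients and weights:

1. $J_z$ is $\beta$-Lipschitz in operator norm, and $\frac1{N_i}\sum_{z\in\mathcal D_i}\|\nabla\ell_z(f_z(w))\|\le r$.
2. $\|J_z(w)\|\le G$, and $\ell_z$ is convex with $\mu$-Lipschitz gradient.

We set
$$\rho=\beta r,\qquad L=\mu G^2,\qquad H=\mu G\beta.$$

Thompson et al. use part 1 to control $\delta_{\rm NTK}$ in the last lemma of their appendix. Part 2 takes the place of their smoothness and bounded-gradient conditions. Nothing is assumed about how the clients' data are related.

**Theorem 4.3.** *Let Assumption 4.2 hold. Suppose $T\ge2$, $\eta L\le1$, $m\ge2\log_2(1000MT)$, and*
$$\frac1{\eta T}\ \ge\ \max\Big\{32\rho,\ \ 440\,mL\sqrt{d_2/b},\ \ 180\big(H^2m^4\Delta/n\big)^{1/3}\Big\}.\tag{3}$$
*Set $\theta=10\sqrt{\Delta/(\eta Tn)}$, $R=m\eta T\theta$ and $m_0=\lceil\log_2(1+100\sqrt M\,Gr/\theta)\rceil$. Then, with probability at least $1-2^{1-S}$,*
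$$\|\nabla\mathcal L(\bar w^{\rm out})\|^2\le\frac{105\,\Delta}{\eta T\,n}.$$

**Corollary 4.4.** *Let $\rho>0$. Take $T=\lceil L/\rho\rceil+2$, $m=\lceil2\log_2(1000MT)\rceil$ and $b=1+\lfloor d_2m^2L^2/\rho^2\rfloor$. Given $K$, take $S=\lfloor K/(16m\tau)\rfloor$ and choose $\eta$ to give equality in (3). If $K\ge\tau\max\{16m,2m_0\}$, the method uses at most $K$ rounds. With probability at least $1-2^{1-S}$,*
$$\|\nabla\mathcal L(\bar w^{\rm out})\|^2=O\bigg(\frac{\tau\rho\Delta}{K}+\Big(\frac{Hm^2\tau\Delta}{\rho K}\Big)^2\bigg),\tag{4}$$
*where the implied constant is absolute.*

The message size $b$ does not depend on $d$, $K$, $\lambda$ or the amount of data. If the loss has a Lipschitz Hessian, as cross-entropy does, the samples can be sent one at a time. The model needs no extra smoothness.

**Theorem 4.5** (One sample per message). *Suppose also that every $\nabla^2\ell_z$ is $\zeta$-Lipschitz and that $b$ divides $S$. Perform the Jacobian relay only once every $b$ epochs, with a separate broadcast for each sample, and keep $\hat{\mathcal L}$ in between. The round count is unchanged. Theorem 4.3 then holds with probability at least $1-2^{1-S/b}$ and with $H$ replaced by $H'=2b(H+\zeta G^3)$. So does (4), if also $K\ge16bm\tau$ and $S$ is rounded down to a multiple of $b$.*

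For the lower bound we use the zero-respecting model of Carmon et al. (2020), with Jacobians as the oracle.

**Definition 4.6** (Jacobian-exchange method). Take $w^{(0)}=0$. Each client has a set of known coordinates, initially empty, and holds only weights supported on that set. Between rounds it may evaluate the outputs and Jacobians of its own samples at any number of such weights. It thereby learns every coordinate in which one of these Jacobians is nonzero. In a round it learns all coordinates known to its neighbors. Computation, randomization and message size are unrestricted.

This class contains NTK-DFL, NTK-Track and the usual gradient methods with local steps.

**Theorem 4.7** (Lower bound). *Let $\mu,r,\beta,\Delta>0$, $G^2\ge\beta\Delta/r$ and $\lambda\in(0,1)$. In either case of Definition 4.1, and for every $K\ge\tau$, there are a network and an instance of Assumption 4.2, with a rescaled logistic loss, such that the following holds. Every client weight or average weight $w$ produced by a Jacobian-exchange method within $K$ rounds satisfies*
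$$\|\nabla\mathcal L(w)\|^2\ge10^{-6}\,\frac{\tau\rho\Delta}{K}.$$

**Proposition 4.8** (Unmodified NTK-DFL). *Consider neighborhood averaging followed by $T$ gradient steps on the linearized neighborhood loss. For every $K,T\ge1$ and $\eta\in(0,1]$, there is a linear model on a four-cycle, with $\mu=G=r=\Delta=1$, on which $K$ iterations give $\min_{k\le K}\|\nabla\mathcal L(\bar w^{(k)})\|^2=\Omega(K^{-2/3})$.*

The first term of (4) dominates once $K\ge\tau m^4H^2\Delta/\rho^3$. Hence, for all large $K$, the optimal rates in the setting of Theorem 4.7 are
$$\Theta\Big(\frac{\rho\Delta}{(1-\lambda)K}\Big)\ \text{ on time-varying graphs},\qquad\Theta\Big(\frac{\rho\Delta}{\sqrt{1-\lambda}\,K}\Big)\ \text{ on fixed graphs}.$$
When $\rho\ll L$, this improves the rate for general smooth losses by a factor $L/\rho$. It improves the weakly convex rate by at least $\sqrt{L/\rho}$. Local work now gives a provable gain: with $\eta=1/L$, the bound of Theorem 4.3 falls as $1/T$ throughout the range (3).

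As an example, let $f_z(w)=W^{-1/2}\sum_{j\le W}\pm\sigma(\langle w_j,x\rangle)$ with fixed signs, $\|x\|\le1$ and $|\sigma'|,|\sigma''|\le1$. With the logistic loss, $L=1/4$ and $\rho=W^{-1/2}$. The two improvement factors are of order $W^{1/2}$ and $W^{1/4}$.

The result also covers arbitrary $L_0$-smooth client losses with gradients bounded by $B$. Give each client one sample, with $f_z=\mathcal L_i$ and $\ell_z(t)=t$. Then $L=H=0$ and $\rho=L_0$, and (4) recovers $O(\tau L_0\Delta/K)$.

## 5. Conclusion and Future Work

With Jacobian exchange, the leading term of the optimal DFL rate is set by the nonlinearity of the model and the mixing time of the network. Heterogeneity and the conditioning of the linearized problem do not enter it.

The results are theoretical. The constants are large and unoptimized, and we report no experiments. Relaying also reveals the sampled Jacobians and labels to all clients rather than only to neighbors. It remains to find the exact rate for small $K$, to treat unbounded residuals, and to make the relay private.

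## Appendix A. Mathematical Analysis

We work under the hypotheses of Theorem 4.3 and write $h=\eta T$. The lemmas treat communication (A.1), the model (A.2), one weight evolution (A.3), synchronization (A.4), sampling (A.5) and the total gradient error (A.6).

For a sequence $X_1,\dots,X_n$, let $|X|=(\frac1n\sum_kX_k^2)^{1/2}$. Terms with index $k\le0$ are zero, so delaying a sequence does not increase this norm. Define $D_k=\operatorname{rms}(w_i^{(k)}-\bar w^{(k-1)})$. Then
$$D_k^2=\operatorname{dev}(w^{(k)})^2+\|\bar w^{(k)}-\bar w^{(k-1)}\|^2.\tag{5}$$

**Lemma A.1.** *Mix preserves the mean and multiplies $\operatorname{dev}$ by at most $1/2$. Every broadcast reaches all clients.*

**Proof.** On time-varying graphs, $\lambda^\tau\le e^{-1}$. On a fixed graph, $|C_\tau|\le1$ on $[-1,1]$, while $C_\tau(1/\lambda)\ge1+\tau^2(1/\lambda-1)\ge2$. In both cases the matrix of Mix has row and column sums one. This gives the first claim.

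Every entry of the matrix of $\operatorname{Mix}^m$ is therefore within $2^{-m}<1/M$ of $1/M$, and so is nonzero. Hence any $m\tau$ consecutive rounds contain a time-ordered path from each client to each other client. ∎

**Lemma A.2.** *The functions $\Psi_{i,k}$ are convex and $L$-smooth, and each $\mathcal L_i$ is $(L+\rho)$-smooth. For any client weights $(w_i)$ and any $x,y\in\mathcal B$,*
$$\mathcal L(\bar w)\le\frac1M\sum_i\mathcal L(w_i)+\frac\rho2\operatorname{dev}(w)^2,\tag{6}$$
$$\|e_i(x)-e_i(y)\|\le\rho\|x-y\|+3HR^2.\tag{7}$$

**Proof.** The first claim holds because $f_z^c$ is affine with $\|J_z(c)\|\le G$. For the rest, drop the index $z$ and write $\ell'=\nabla\ell$. The gradients of one sample at $x$ and $y$ differ by
$$(J(x)-J(y))^\top\ell'(f(y))+J(x)^\top\big(\ell'(f(x))-\ell'(f(y))\big).$$
Averaging over $\mathcal D_i$ gives the smoothness of $\mathcal L_i$.

We have $\|f(x)-f^y(x)\|\le\frac\beta2\|x-y\|^2$. Convexity of $\ell$ at $f(y)$ then gives
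$$\mathcal L(x)\ge\mathcal L(y)+\langle\nabla\mathcal L(y),x-y\rangle-\tfrac\rho2\|x-y\|^2.$$
Take $y=\bar w$ and $x=w_i$, and average over $i$ to obtain (6).

The contribution of one sample to $e_i(x)$ is
$$(J(x)-J(c))^\top\ell'(f(c))+(J(x)-J(c))^\top\big(\ell'(f(x))-\ell'(f(c))\big)+J(c)^\top\big(\ell'(f(x))-\ell'(f^c(x))\big).$$
The average of the first term is $\rho$-Lipschitz in $x$. On $\mathcal B$, the other two terms have norm at most $HR^2$ and $HR^2/2$. This proves (7). ∎

**Lemma A.3.** *Let $x_0,\dots,x_T\in\mathcal B$ be the iterates of one weight evolution on $\Psi$, and let $a=\|x_T-x_{T-1}\|/\eta$. For every $p\in\mathcal B$,*
$$\Psi(x_T)-\Psi(p)\le\frac{\|x_0-p\|^2-\|x_T-p\|^2}{2h}-\frac h8a^2.$$
*If $x_T$ is interior to $\mathcal B$, then $\|\nabla\Psi(x_T)\|\le a$.*

**Proof.** Since $\Psi$ is convex and $\eta L\le1$, the map $F=I-\eta\nabla\Psi$ is nonexpansive. So the step lengths $\|x_t-x_{t-1}\|$ do not increase. The projected gradient inequality (Beck & Teboulle, 2009, Lemma 2.3) states that
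$$\Psi(x_t)-\Psi(p)\le\frac{\|x_{t-1}-p\|^2-\|x_t-p\|^2}{2\eta}\qquad(p\in\mathcal B).$$
Taking $p=x_{t-1}$ shows that each step lowers $\Psi$ by at least $\eta a^2/2$. Hence $\Psi(x_t)\ge\Psi(x_T)+(T-t)\eta a^2/2$. Substitute this into the display, average over $t=1,\dots,T$, and use $(T-1)\eta/4\ge h/8$.

If $x_T$ is interior, then $x_T=F(x_{T-1})$. Thus $\eta\|\nabla\Psi(x_T)\|=\|F(x_T)-F(x_{T-1})\|\le\eta a$. ∎

**Lemma A.4.** *In each stage $k$, the current ball contains $\bar w^{(k-1)}$, and*
$$\operatorname{rms}(v_i^{(k)}-\bar w^{(k-1)})\le\tfrac12D_{k-1}.\tag{8}$$
*Consecutive anchors are within distance $3R/2$. Each $g_i$ is within $\theta/100$ of $\nabla\mathcal L(c)$. Each candidate's gradient is estimated to within $\theta/100$.*

**Proof.** The case $k=1$ is immediate. Inside an epoch, $\bar w^{(k-1)}\in\mathcal B$ by convexity. Then (8) follows from Lemma A.1, (5) and nonexpansiveness of the projection.

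At the start of a new epoch,
$$\|c^+-\bar w^{(k-1)}\|\le\sqrt M\,2^{-m}\operatorname{dev}(w^{(k-1)})\le\tfrac12\operatorname{dev}(w^{(k-1)}).$$
This gives (8). The old weights lie in the old ball, so $\operatorname{dev}(w^{(k-1)})\le R$. Hence $\bar w^{(k-1)}$ lies in the new ball, and $\|c^+-c\|\le3R/2$.

We show by induction that $\bar g=\nabla\mathcal L(c)$ and $\sqrt M\operatorname{dev}(g)\le\theta/100$. Initially this follows from $\|\nabla\mathcal L_i\|\le Gr$ and the choice of $m_0$. Update (1) preserves the identity for the mean. Also $(L+\rho)h\le2T$ and $m2^{-m}\le2^{-m/2}\le1/(1000MT)$. So after the update,
$$\sqrt M\operatorname{dev}(g)\le2^{-m}\Big(\frac\theta{100}+\frac32\sqrt M(L+\rho)mh\theta\Big)\le\frac\theta{200}+\frac{3\theta}{1000}\le\frac\theta{100}.$$
A candidate is within $R$ of $c$, so the same calculation applies to it. ∎

**Lemma A.5.** *Let $s=LR\sqrt{d_2/b}$. For the epoch containing stage $k$, define*
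$$Z_k=\sup_{x\in\mathcal B}\big\|\nabla\hat{\mathcal L}(x)-\nabla\hat{\mathcal L}(c)-\nabla\mathcal L^c(x)+\nabla\mathcal L^c(c)\big\|.$$
*Then $|Z|\le11s$ with probability at least $1-2^{-S}$.*

**Proof.** [Following the approach of Foster et al. (2018).] If $L=0$, then $Z_k=0$, so assume $L>0$.

We use the following inequality of Maurer (2016). Let $\psi_j$ be real functions and $\phi_j$ vector functions on a countable set, with $|\psi_j(t)-\psi_j(t')|\le\|\phi_j(t)-\phi_j(t')\|$. Then
$$\mathbb E\sup_t\sum_j\epsilon_j\psi_j(t)\le\sqrt2\,\mathbb E\sup_t\sum_j\langle\boldsymbol\epsilon_j,\phi_j(t)\rangle,$$
where the $\epsilon_j$ and all entries of the $\boldsymbol\epsilon_j$ are independent random signs. By continuity, it applies to the balls used below.

Fix an epoch and condition on the past. Write $J_j$ and $f_j$ for the Jacobian and output of the $j$th sample at $c$. For $\|p\|\le1$ and $\|x\|\le R$, set
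$$\psi_j(p,x)=\langle J_jp,\ \nabla\ell_{z_j}(f_j+J_jx)-\nabla\ell_{z_j}(f_j)\rangle,\qquad\phi_j(p,x)=\sqrt2\,\mu G\,(RJ_jp,\ J_jx).$$
Then $Z_k=\sup_{p,x}\frac1b\sum_j(\psi_j-\mathbb E\psi_j)$. Maurer's hypothesis holds because
$$|\psi_j(p,x)-\psi_j(p',x')|\le\mu GR\|J_j(p-p')\|+\mu G\|J_j(x-x')\|.$$
For sign vectors in $\mathbb R^{d_2}$, we have $\mathbb E\|\sum_jJ_j^\top\boldsymbol\epsilon_j\|\le G\sqrt{bd_2}$. Symmetrization now gives
$$\mathbb EZ_k\le\frac2b\cdot\sqrt2\cdot\sqrt2\,\mu G\cdot2R\cdot G\sqrt{bd_2}=8s.$$

Changing one sample changes $Z_k$ by at most $2LR/b$. By McDiarmid's inequality, $X=(Z_k-8s)_+$ satisfies $\Pr(X>t)\le e^{-t^2/(2s^2)}$. Hence $\mathbb Ee^{X^2/(4s^2)}\le2$, conditionally on the past.

Multiply these bounds over the $S$ epochs and apply Markov's inequality. With probability at least $1-2^{-S}$, the mean of $X^2$ over the epochs is at most $4s^2\ln4<9s^2$. On this event $|Z|\le8s+3s$. ∎

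**Lemma A.6.** *Let $E_{i,k}$ be the maximum of $\|\nabla\mathcal L-\nabla\Psi_{i,k}\|$ on the segment from $\bar w^{(k-1)}$ to $w_i^{(k)}$, and let $E_k=\operatorname{rms}(E_{i,k})$. Then*
$$|E|\le\tfrac72\rho|D|+\delta,\qquad\text{where}\quad\delta=|Z|+\frac\theta{100}+6HR^2.$$

**Proof.** By (2), $\bar u^{(k)}=\frac1M\sum_je_j(v_j^{(k)})$. Let $U_k=\operatorname{dev}(u^{(k)})$. Inside an epoch, (5) and (8) give
$$\operatorname{rms}(v_i^{(k)}-v_i^{(k-1)})\le\tfrac32D_{k-1}+\tfrac12D_{k-2}.$$
By (7) and Lemma A.1,
$$U_k\le\tfrac12\Big(U_{k-1}+\rho\big(\tfrac32D_{k-1}+\tfrac12D_{k-2}\big)+3HR^2\Big).$$
This also holds at the start of an epoch, where $U_k=0$. Taking $|\cdot|$ and rearranging gives $|U|\le2\rho|D|+3HR^2$.

The segment lies in $\mathcal B$ by Lemma A.4. For $x$ on it,
$$\begin{aligned}\nabla\mathcal L(x)-\nabla\Psi_{i,k}(x)={}&\big[\nabla\mathcal L^c(x)-\nabla\mathcal L^c(c)-\nabla\hat{\mathcal L}(x)+\nabla\hat{\mathcal L}(c)\big]+\big[\nabla\mathcal L(c)-g_i\big]\\&+\frac1M\sum_j\big[e_j(x)-e_j(v_j^{(k)})\big]+\big[\bar u^{(k)}-u_i^{(k)}\big].\end{aligned}$$
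By (8), the mean over $j$ of $\|x-v_j^{(k)}\|$ is at most $\|w_i^{(k)}-\bar w^{(k-1)}\|+\frac12D_{k-1}$. Therefore
$$E_k\le Z_k+\frac\theta{100}+\rho\big(D_k+\tfrac12D_{k-1}\big)+3HR^2+U_k.$$
Take $|\cdot|$ and insert the bound on $|U|$. ∎

**Proof of Theorem 4.3.**

*Descent.* Let $a_{i,k}$ be the number $a$ of Lemma A.3 for client $i$ in stage $k$, and let $A_k=\operatorname{rms}(a_{i,k})$. With $p=\bar w^{(k-1)}$, integration along the segment gives
$$\mathcal L(w_i^{(k)})-\mathcal L(p)\le\Psi_{i,k}(w_i^{(k)})-\Psi_{i,k}(p)+E_{i,k}\|w_i^{(k)}-p\|.$$
Apply Lemma A.3, average over $i$, and use (5), (6) and (8):
$$\mathcal L(\bar w^{(k)})-\mathcal L(\bar w^{(k-1)})\le\frac{\frac14D_{k-1}^2-D_k^2}{2h}-\frac h8A_k^2+\frac\rho2D_k^2+D_kE_k.$$
Averaging over $k$ and using Lemma A.6 yields
$$\frac3{8h}|D|^2+\frac h8|A|^2\le\frac\Delta n+4\rho|D|^2+\delta|D|.$$
We have $4\rho\le1/(8h)$ and $\delta|D|\le|D|^2/(8h)+2h\delta^2$. Hence
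$$\frac{|D|^2}{h^2}+|A|^2\le\frac{8\Delta}{hn}+16\delta^2.\tag{9}$$

*Few weights lie on the boundary.* Let stage $k$ belong to an epoch with stages $k_0,\dots,k_1$. By (5) and (8),
$$\operatorname{rms}(w_i^{(k)}-c)^2\le\Big(\tfrac12D_{k_0-1}+\sum_{l=k_0}^{k_1}D_l\Big)^2\le\big(m+\tfrac12\big)\Big(\tfrac12D_{k_0-1}^2+\sum_{l=k_0}^{k_1}D_l^2\Big).$$
The mean of the right side over all $k$ is at most $\frac94m^2|D|^2$. Since $R=mh\theta$, the fraction of pairs $(i,k)$ with $w_i^{(k)}$ on the boundary of its ball is at most $\frac94|D|^2/(h\theta)^2$.

*Most weights have small gradient.* Call $(i,k)$ *bad* if $\|\nabla\mathcal L(w_i^{(k)})\|>\theta$. By Lemma A.3, an interior bad pair has $a_{i,k}+E_{i,k}>\theta$. Also $|E|\le|D|/(8h)+\delta$. By Markov's inequality and (9), the fraction of bad pairs is at most
$$\frac1{\theta^2}\bigg[\frac{9|D|^2}{4h^2}+\Big(|A|+\frac{|D|}{8h}+\delta\Big)^2\bigg]\le\frac3{\theta^2}\Big[\frac{|D|^2}{h^2}+|A|^2+\delta^2\Big]\le0.24+\frac{51\delta^2}{\theta^2}.$$

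The second condition in (3) gives $11s\le\theta/40$. The third gives
$$6HR^2=60Hm^2h^{3/2}\sqrt{\Delta/n}\;\theta\le\theta/40,$$
because $180^{3/2}>2400$. On the event of Lemma A.5, we thus have $\delta\le0.06\,\theta$, and fewer than half of the pairs are bad.

*Selection.* Condition on sample draws in that event. They determine all the $w_i^{(k)}$, and the candidates remain independent. The probability that every candidate is bad is the product of the $S$ per-epoch bad fractions. By the AM–GM inequality, it is at most $2^{-S}$.

If some candidate is not bad, Lemma A.4 gives $\|\nabla\mathcal L(\bar w^{\rm out})\|\le1.02\,\theta$. Squaring proves the theorem. ∎

**Proof of Corollary 4.4.** Since $h\le1/(32\rho)$ and $T\ge L/\rho$, we have $\eta L\le1$. The round count is at most $K/2+\tau m_0\le K$, and $n\ge K/(32\tau)$. The choice of $b$ gives $mL\sqrt{d_2/b}\le\rho$. Finally, $t^{1/3}\le\rho+t/\rho^2$ for all $t\ge0$, so
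$$\frac1h=O\Big(\rho+\frac{H^2m^4\Delta}{\rho^2n}\Big).$$
Substitute this into Theorem 4.3. ∎

**Proof of Theorem 4.5.** There are still $S$ sample broadcasts, and $\hat{\mathcal L}$ is still convex and $L$-smooth. Only Lemma A.5 must be replaced.

Consider a block of $b$ epochs with first anchor $c_0$. By Lemma A.4, every anchor $c$ in the block satisfies $\|c-c_0\|+R\le\frac32bR$. The Hessian of a linearized sample loss is
$$\Gamma_z(c,x)=J_z(c)^\top\nabla^2\ell_z(f_z^c(x))J_z(c).$$
Put $\Gamma_z^0=\Gamma_z(c_0,c_0)$. For $\|x-c\|\le R$,
$$\|\Gamma_z(c,x)-\Gamma_z^0\|\le(2H+\zeta G^3)\tfrac32bR,\qquad\|\Gamma_z(c_0,x)-\Gamma_z^0\|\le\zeta G^3\tfrac32bR.$$
Integrating the Hessians of $\hat{\mathcal L}$ and $\mathcal L^c$ from $c$ to $x$ gives
$$Z_k\le Z'+3b(H+\zeta G^3)R^2,\qquad Z'=R\,\Big\|\frac1b\sum_j\Gamma^0_{z_j}-\mathbb E\Gamma_z^0\Big\|_F.$$

Since $\|\Gamma_z^0\|_F\le L\sqrt{d_2}$, we have $\mathbb EZ'\le s$ given the past. Changing one sample changes $Z'$ by at most $2s/\sqrt b$. The last two paragraphs of the proof of Lemma A.5 therefore apply to the $S/b$ blocks. They give $|Z'|\le11s$ with probability at least $1-2^{-S/b}$.

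On this event, $\delta\le11s+\theta/100+6H'R^2$. The proofs of Theorem 4.3 and Corollary 4.4 now go through with $H'$ in place of $H$. ∎

## Appendix B. Lower Bounds

**Proof of Theorem 4.7.** [We adapt the chain of Carmon et al. (2020), the path of Scaman et al. (2017) and the moving star of Kovalev et al. (2021).]

*Network.* Let $\chi=(1-\lambda)^{-1}$ in the time-varying case and $\chi=(1-\lambda)^{-1/2}$ in the fixed case. Put $q=\max\{1,\lfloor\chi/3\rfloor\}$, so that $\tau\le6q$. Take $M=3q$ clients in left, middle and right groups of size $q$. Write $\mathbf L$ for the graph Laplacian.

- If $\chi<3$, use exact averaging on a triangle.
- Otherwise, in the fixed case, use a path with $\mathbf M=I-\mathbf L/4$. Its contraction factor is $\cos^2(\pi/(2M))\le1-M^{-2}\le\lambda$.
- Otherwise, in the time-varying case, use a star whose center cycles through the middle group, with $\mathbf M=I-\mathbf L/M$. Its contraction factor is $1-1/M\le\lambda$.

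In each case, information needs at least $q$ rounds to pass between the outer groups. For the star, the reason is that a center receiving new information cannot send it to an outer client until it is the center again.

*Objective.* Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and $1$ to the right. Set $\phi(t)=\psi((t+2)/4)$, and define the link
$$\Lambda(x,y)=\psi(-x)\phi(-y)-\psi(x)\phi(y).$$
Direct differentiation gives the following properties.

1. $|\Lambda|\le1$, $\|\nabla\Lambda\|^2\le3$, and $\nabla\Lambda$ is 7-Lipschitz.
2. Both partial derivatives are nonpositive, and $\nabla\Lambda(0,y)=0$.
3. If $|x|\ge1>|y|$, then $\partial_y\Lambda(x,y)\le-1/4$.

Let $d=\lfloor K/q\rfloor+2\le8K/\tau$ and $a^2=\Delta/(\rho d)$. In this proof $w_j$ denotes the $j$th coordinate of $w$, with $w_0:=a$. Each client has one sample. Left clients have the output
$$f_{\rm left}(w)=\frac{\beta a^2}7\Big[d+\sum_{1\le j\le d,\ j\text{ odd}}\Lambda(w_{j-1}/a,\ w_j/a)\Big].$$
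Right clients have the same expression with even $j$, and middle clients have output $0$. The loss is
$$\ell(t)=\frac{r^2}{4\mu}\log(1+e^{4\mu t/r}).$$
It is convex and $\mu$-smooth, with $0\le\ell'\le r$ everywhere and $\ell'\ge r/2$ on $[0,\infty)$.

Links of equal parity use disjoint coordinates. By property 1, each Jacobian is $\beta$-Lipschitz and has squared norm at most $3d(\beta a/7)^2\le\beta\Delta/r\le G^2$. All outputs lie in $[0,2d\beta a^2/7]$, so the initial gap is at most $rd\beta a^2=\Delta$.

*Progress.* By property 2, a client can discover a new coordinate $j\ge2$ only if it owns link $j$ and already knows coordinate $j-1$. Consecutive links belong to opposite outer groups. So nobody knows coordinate $j$ before $(j-1)q$ rounds. Since $(d-1)q>K$, all weights produced within $K$ rounds, and their averages, have $w_d=0$.

For such a $w$, take the first $j\ge1$ with $|w_j|<a$. Properties 2 and 3 give
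$$|\partial_j\mathcal L(w)|\ge\frac13\cdot\frac r2\cdot\frac{\beta a}7\cdot\frac14=\frac{\rho a}{168}.$$
Hence $\|\nabla\mathcal L(w)\|^2\ge\rho\Delta/(168^2d)\ge10^{-6}\tau\rho\Delta/K$. ∎

**Proof of Proposition 4.8.** Give each client one sample $(x,y)$ and use the scalar model $xw$. Use the Huber loss with threshold 1, which equals $\frac12(xw-y)^2$ at every weight visited below. Each client averages itself and its two neighbors equally. Let $h=\eta T$.

*Small $h$ is slow.* Give every client $(x,y)=(\sqrt a,1)$, where $a=\min\{1,1/(2hK)\}$, and start at $0$. Throughout $K$ iterations, the residual has size at least $(1-\eta a)^{TK}\ge1/2$. So the squared gradient is at least $a/4$.

*Large $h$ is biased.* This is a fixed-point bias of the kind studied by Pathak & Wainwright (2020). Give two adjacent clients the sample $(1,0)$ and the other two $(\frac12,\frac12)$. Start at $1/3$. Then $\mathcal L'(w)=\frac58(w-\frac15)$.

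The two neighborhood losses have curvatures $a_+=\frac34$, $a_-=\frac12$ and minimizers $p_+=\frac19$, $p_-=\frac13$. With $t_\pm=1-(1-\eta a_\pm)^T$, one iteration is
$$w_\pm\leftarrow t_\pm p_\pm+(1-t_\pm)\big(\tfrac23w_\pm+\tfrac13w_\mp\big).$$
This map is an order-preserving contraction of $[\frac19,\frac13]^2$. The iterates start at the top corner, so they stay above the fixed point.

Write the fixed point as $\omega\pm\epsilon$, and put $Q_\pm=a_\pm(1/t_\pm+1/2)$. The fixed-point equations become $a_\pm(p_\pm-\omega)/Q_\pm=\pm2\epsilon/3$. Adding them gives
$$\omega-\frac15=\frac{Q_+-Q_-}{15\,(a_+Q_-+a_-Q_+)}.$$
The ratio $t/a=\eta\sum_{j<T}(1-\eta a)^j$ does not increase with $a$, so $Q_+-Q_-\ge1/8$. Also $t_+\ge1-e^{-a_+h}\ge a_+h/(1+a_+h)$, so $Q_-\le Q_+\le1/h+9/8$. Thus $\omega-\frac15=\Omega(\min\{1,h\})$. Every average iterate therefore has squared gradient $\Omega(\min\{1,h^2\})$.

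Use the first instance if $h\le K^{-1/3}$, and the second otherwise. ∎
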